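# The Speed Limit of Hierarchical Pursuit Learning Automata: Matching Worst-Case Bounds for Comparison-Driven Schemes

Claude

*Autonomous unpublished manuscript*

***Abstract*— A hierarchical pursuit learning automaton (LA) places its $R$ actions at the leaves of a tree, and moves its probabilities by comparing the best reward estimates of sibling subtrees. The hierarchical discretized pursuit LA (HDPA) has been conjectured to be at a speed/accuracy limit. We determine this limit for all schemes that have the moderation property and see their estimates only through such comparisons. The tree is fixed but arbitrary, and the updating and stopping rules are otherwise unrestricted. Our criterion, the *price*, is the mean convergence time divided by $H\ln(1/\delta)$, as the error probability $\delta$ vanishes, in the worst stationary binary Environment. Here, $H$ is the sum of the inverse squared gaps. For $R$ a power of two, the best price is $(1+o(1))R/\log_2R$. A new scheme attains it, and improves on the price of the HDPA by a factor of $\Omega(\log R)$. In contrast, known algorithms that read the numerical estimates have a constant price. If every node reveals its $m$ best actions instead of one, the best price is $\Theta\big(R/(m\log(2R/m))+\log R\big)$, and we obtain its leading constant for $m\le R/(\log_2R)^2$.**

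***Index Terms*— Best-arm identification, hierarchical pursuit, learning automata (LA), lower bounds, speed/accuracy trade-off.**

## I. Introduction

A learning automaton (LA) repeatedly selects one of $R$ actions, receives a Reward or a Penalty from a stochastic Environment, and tries to settle on the action that is rewarded most often [1]. It is judged by the number of iterations that it needs to reach a given accuracy.

For large $R$, Yazidi *et al.* [4] proposed the hierarchical continuous pursuit LA (HCPA), and Omslandseter *et al.* [5] proposed its discretized counterpart, the HDPA. In both, the estimates are stored at the leaves of a tree, every node passes the larger of its children's estimates upward, and the probabilities move toward the winners. The *size* of a winning margin is never used.

### A. Goal of This Article

The authors of [5] conjecture, informally, that the speed and accuracy of the HDPA will be hard or impossible to beat when there are many actions. We ask how far a machine built on this principle can be improved by changing its updating functions, its stopping rule, or its tree.

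We answer this for schemes with the moderation property, in the worst case over Environments and in the limit of high accuracy. The HDPA can be beaten by a factor of order $\log R$. However, every such scheme remains slower than an unrestricted learner by a factor of order at least $R/\log R$.

### B. Organization of This Article

Section II reviews earlier work and lists our contributions. Section III describes the class of schemes and a new member of it. Section IV proves the matching bounds. Section V applies them to existing machines, and Section VI concludes the article.

## II. Known Limits on Speed/Accuracy

### A. From Pursuit to Hierarchical Pursuit

The pursuit principle is due to Thathachar and Sastry [2], and its discretization to Oommen and Lanctôt [3]. Finite-time guarantees for flat pursuit schemes appear in [7] and [8]. For the hierarchical schemes, [4] and [5] give $\epsilon$-optimality proofs and simulations, and [6] seeks further speed by ordering the actions at the leaves. These works study particular machines. We know of no earlier lower bound specific to the hierarchical principle that holds for arbitrary updating rules.

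### B. Learners That Read the Estimates

The same task is studied as best-arm identification. Let $d_i$ be the reward probabilities, let $*$ be the unique optimal action, and put
$$g_i=d_*-d_i,\qquad H(d)=\sum_{i\ne *}g_i^{-2}.$$

For $d\in(0,1)^R$, Track-and-Stop [9] errs with probability at most $\delta$, and has mean duration $(T^*(d)+o(1))\ln(1/\delta)$. Here,
$$1/T^*(d)=\max_w\inf_{d'}\sum_iw_i\,\mathrm{kl}(d_i,d_i'),$$
where $w$ is a probability vector and $d'$ has a different optimal action. Pinsker's inequality, with $w_*=1/2$ and $w_i=1/(2Hg_i^2)$, gives $T^*\le2H$.

If the duration is fixed in advance, an extra factor of order $\log R$ is sufficient [10] and necessary [11]. Recent refinements include [14] and, with a sharp leading constant for Gaussian rewards, [15].

We borrow three ideas from this literature. Our criterion adapts the minimax rate of [12] and the difficulty ratio of [13] to random durations. Our hard Environments promote one inferior action to the top, as in [11] and [14]. Sampling in inverse proportion to rank is the idea behind the algorithm P1 of [16].

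### C. Learners That Read Only Comparisons

The closest observation model is that of Maran *et al.* [17]. Their learner sees the *complete* ranking of the estimates, and their objective is regret. The knockout procedures of [18] also use a tree, but run their matches on numerical observations. Counting the elements known to exceed a given one is a classical device in the theory of selection by comparisons [19].

Our contributions, for the class and the price defined in Section III, are as follows. Throughout, $m$ is the number of actions that each node reveals, and $k=\log_2(R/m)$.

1) On every tree, every moderate scheme has price at least $R/(m(k+6))-1/2$. For $m=1$, this is nearly linear in $R$, whereas the penalties in Section II-B are logarithmic.
2) For $R=2^K$, we construct a scheme whose price is optimal up to a constant factor for every $m$, and up to a factor $1+o(1)$ for $m\le R/K^2$.
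3) On the balanced binary tree, the lower bound survives any rearrangement of the leaves made after a preliminary phase of fixed length.
4) The HDPA with convergence threshold $T\in(1/2,1)$ has price at least $(T-1/2)R$.

### D. Roadmap for the Speed Limit

Consider a balanced tree of depth $K$. A typical leaf is on the losing side of about $K/2$ comparisons, so only about $K/2$ actions are known to look better than it. All the others could be far worse. In that case $H$ is small, and the leaf is a serious contender that must be sampled often. Since almost every leaf is in this position, a scheme that cannot tell which one is the contender must sample almost all of them often.

The main difficulty is that the fluctuations of the comparisons over time could betray the margins. We overcome this by deforming one Environment into another so slowly that the comparisons do not notice.

## III. Description of the Schemes

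### A. Structure of a Tree Scheme

We represent the Environment by a table $(X_{i,s})$, where $X_{i,s}=1$ if the $s$th selection of action $i$ is rewarded, and $X_{i,s}=0$ otherwise. Under $P_d$, the entries are independent, and those in row $i$ have mean $d_i$. As in [5], the estimate after $s$ selections is
$$\hat d_i(s)=\frac{1+X_{i,1}+\dots+X_{i,s}}{s+2}.$$
The current estimates rank the actions, with ties broken by a fixed order.

1) *The Tree:* This is any fixed rooted tree whose leaves are the $R\ge2$ actions. We identify a node $v$ with the set of leaves below it.
2) *The Report:* Fix a *width* $m\in\{1,\dots,R\}$. Given a ranking, the *list* of $v$ consists of its $\min(m,|v|)$ highest leaves, in order. The *report* is the collection of all the lists. For $m=1$, it gives the winner at each node. For $m=R$, it gives the complete ranking.
3) *The Epochs:* In the Reward-Inaction mode, an epoch ends at each Reward. In the Reward-Penalty mode, every iteration is an epoch.
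4) *The Controller:* At the start, and at the end of each epoch, the controller receives the current report. It then either stops and names an action, or sets the action probability vector for the next epoch. Its decision is any measurable function of a private random seed and of all the reports received so far. It receives no other information.

A *tree scheme* is a sequence of controllers, indexed by a resolution parameter $n$, with a common tree, width, and mode. We write $\tau$ for the number of iterations before stopping, $N_i$ for the number of selections of action $i$, and $p_i(t)$ for its probability at iteration $t$.

A scheme is *moderate* if, for every $M$ and $\eta>0$, there is a $t_0$ with the following property. For all sufficiently large $n$ and every response table, with probability at least $1-\eta$, each action is selected at least $M$ times in the first $t_0$ iterations. This is the form in which we use the moderation property of [5, Theorem 1].

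Algorithm 1 of [5], with step $\Delta=1/n$, is a Reward-Inaction tree scheme of width one on the balanced binary tree with $R=2^K$ leaves. It is moderate because, over any fixed initial period and for large $n$, it does not stop and every leaf keeps probability at least $4^{-K}$. The same holds for continuous updates, and for steps that depend on the node or on past reports, provided that they vanish uniformly as $n\to\infty$.

The class excludes controllers that are told *which* action earned each Reward, since these could estimate the margins for themselves. In particular, it excludes the variant that, on a Reward, updates only the nodes on the sampled path.

### B. Concept of the Price

Let $e_n(d)$ be the probability that the scheme fails to stop with the optimal action. The *price* of the scheme is
$$C=\sup_d\ \limsup_{n\to\infty}\ \frac{E_d[\tau]}{H(d)\ln(1/e_n(d))},$$
where $d\in[0,1]^R$ has a unique maximum. The ratio is taken to be infinite if $E_d[\tau]=\infty$ or $e_n(d)=1$. Time and error are measured in the same Environment, so a scheme is free to run longer when it suspects a hard one.

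We denote by $C^*(R,m)$ the infimum of the price over all trees and all moderate schemes of width $m$.

*Notations and Definitions:* Given a report $\pi$, we write $i\succ\ell$ if some node contains both actions, and its list includes $i$ and either omits $\ell$ or places it after $i$. We put
$$S_\ell=\{i:i\succ\ell\},\qquad r_\ell=1+|S_\ell|,$$
and call $r_\ell$ the *certified rank* of $\ell$. The *champion*, which heads the root's list, is the only action with $r_\ell=1$. For $m=1$, $|S_\ell|$ is the number of comparisons lost along the path from $\ell$ to the root.

### C. The Shortlist Pursuit Automaton

The new scheme, which we call the shortlist pursuit automaton (SPA), operates in the Reward-Penalty mode.

*Parameters:* An integer $J\ge2$, together with
$$\xi=J^{-1/3},\qquad Z=\max_\pi\sum_{\ell:\,r_\ell\le J}\frac1{r_\ell}.$$

**Algorithm 1** The SPA

1) Cycle through the actions until each has been selected $s_0=\left\lceil\dfrac{(1+\xi)^2n}{2(1-\xi)J}\right\rceil$ times.
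2) For $\lceil32Zn\rceil$ further iterations, read the report and record the champion. Then select an action from $\{\ell:r_\ell\le J\}$, with probability proportional to $1/r_\ell$.
3) Name the action that was recorded most often.

Step 1 makes the SPA moderate. For $m=1$ on the balanced binary tree, an iteration takes $O(K)$ operations. Indeed, one draws $j<J$ with probability proportional to $\binom Kj/(j+1)$, chooses $j$ levels uniformly, and descends to the loser at exactly those levels.

## IV. Proof of the Speed Limit

We first study the certified ranks. We then show that the reports can conceal the margins, and that this forces every action to be sampled. Finally, we add up these requirements and show that the SPA meets them.

Below, $0<\rho\le1/10$, and the constants in $O(\rho)$ are absolute. In limits as $n\to\infty$, other implied constants may depend on everything except $n$. A *$\rho$-Environment* is a vector with distinct entries in $[1/2-\rho,1/2+\rho]$. Its report is that of its true ranking.

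We shall use a standard inequality. Let $x_t\in[0,1]$ be adapted, with conditional means $y_t$, and let $\sigma$ be real. Then $\exp(\sigma\sum x_t-(e^\sigma-1)\sum y_t)$ is a nonnegative supermartingale. Hence, with probability at least $1-\eta$, all the partial sums satisfy
$$\sigma\sum x_t-(e^\sigma-1)\sum y_t\le\ln(1/\eta).\tag{1}$$

### A. Rank Property

**Lemma 1:** Let $\pi$ be a report.

a) A ranking has report $\pi$ if and only if it places $i$ above $\ell$ whenever $i\succ\ell$.

b) The relation $\succ$ is transitive. In particular, $i\succ\ell$ implies $r_i<r_\ell$.

c) Moving $\ell$ to the top of a ranking with report $\pi$ gives a report $\pi^\ell$ that depends only on $\pi$ and $\ell$.

*Proof:* Part a) restates the definition of the lists. For c), the move puts $\ell$ first in the list of each of its ancestors, and then truncates that list to at most $m$ entries.

For b), fix a ranking with report $\pi$. Suppose that $h\succ i$ through a node $w$, and $i\succ\ell$ through a node $v$. Both nodes contain $i$, so they are nested. If $v\subseteq w$, then $w$ witnesses $h\succ\ell$. If $w\subset v$, then $h$ belongs to $v$ and outranks a member of its list. Thus, $h$ is on that list, and $v$ is a witness. ■

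**Lemma 2:** Let $\ell$ be a uniformly random action. Then
$$E[r_\ell]\le\frac m2(k+6)$$
in each of the following cases:

a) the tree is arbitrary, and the report is that of a uniformly random ranking independent of $\ell$;

b) the tree is the balanced binary tree, and the report is fixed.

*Proof:* Let $v_0\supseteq v_1\supseteq\cdots$ be the path from the root to $\ell$, and let $q$ be the first index with $|v_q|\le m$. Let $Y_i$ be the number of members of the list of $v_i$ that lie outside $v_{i+1}$. An action on the list of a node is also on the list of every smaller node that contains it. Therefore, each member of $S_\ell$ is on the list of its lowest common ancestor with $\ell$, and
$$r_\ell\le m+\sum_{i<q}Y_i.\tag{2}$$
In case b), $q=\lceil k\rceil$ and $E[Y_i\mid v_i]=m/2$, which suffices.

In case a), put $f_i=|v_{i+1}|/|v_i|$. Given the path, $Y_i$ has mean $m(1-f_i)$. We claim that every probability vector $(p_c)$ with positive entries satisfies
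$$\sum_cp_c\Big[\min\{\log_2(1/p_c),4\}-2(1-p_c)\Big]\ge0.\tag{3}$$
The function $\varphi(p)=\log_2(1/p)-2(1-p)$ is decreasing and nonnegative on $(0,1/2]$. This proves (3) if all $p_c\le1/2$, and the case of a single entry is trivial.

Otherwise, one entry equals $1-z$ with $0<z<1/2$. Its bracket is $\varphi(1-z)\ge-2z$, and every other bracket is at least $\min\{\varphi(z),2\}$. The sum is thus at least
$$\min\{h_2(z)-4z(1-z),\ 2z^2\},$$
where $h_2$ is the binary entropy in bits. The standard bound $h_2(z)\ge4z(1-z)$ [20] completes the proof of (3).

Given $v_i$, the path enters each child with probability equal to its relative size. Applying (3) at every node,
$$E\sum_{i<q}Y_i\le\frac m2\,E\sum_{i<q}\min\{\log_2(1/f_i),4\}\le\frac m2(k+4).$$
For the last step, when $q\ge1$, the first $q-1$ terms add up to at most $\log_2(R/|v_{q-1}|)\le k$, and the final term is at most 4. The lemma follows from (2). ■

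### B. Indistinguishability Property

The *transcript* consists of the seed and the sequence of reports delivered to the controller. It determines the probability vector of every epoch and the action named.

**Theorem 1:** Consider a moderate scheme, two $\rho$-Environments $d$ and $d'$ with the same report $\pi$, and $\eta>0$. There is a law $Q$ of the response table, with independent entries and not depending on $n$, such that:

a) the mean of $X_{i,s}$ lies between $d_i$ and $d_i'$, and equals $d_i'$ for all sufficiently large $s$;

b) for all large $n$, the laws of the transcript under $P_d$ and $Q$ are within total variation distance $\eta$.

Moreover, there is a $t_0$ such that, for all large $n$, with $P_d$-probability at least $1-\eta$, every report after iteration $t_0$ equals $\pi$.

*Proof:* Put $d(\theta)=(1-\theta)d+\theta d'$. By Lemma 1a), there is a $\gamma>0$ such that
$$d_i(\theta)-d_\ell(\theta)\ge\gamma\quad\text{whenever } i\succ\ell\text{ and }0\le\theta\le1.\tag{4}$$
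Fix an integer $G\ge8/\gamma$.

For a table with independent entries, let $\bar\mu_i(s)$ be the average of the first $s$ means in row $i$. By Hoeffding's inequality and a union bound, there is an integer $M$, not depending on these means, such that
$$|\hat d_i(s)-\bar\mu_i(s)|<\gamma/4\quad\text{for all } i\text{ and all } s\ge M\tag{5}$$
with probability at least $1-\eta/4$.

Put $t_{-1}=M$. Using moderation $G+1$ times, choose integers $t_0,\dots,t_G$ with $t_b\ge Gt_{b-1}$ such that, for all large $n$ and every table,
$$\text{each action is selected at least } t_{b-1}\text{ times by iteration } t_b,\quad 0\le b\le G,\tag{6}$$
with probability at least $1-\eta/4$.

Under $Q$, let the mean of $X_{i,s}$ be $d_i$ for $s\le t_0$, be $d_i(b/G)$ for $t_{b-1}<s\le t_b$ with $1\le b\le G$, and be $d_i'$ for $s>t_G$. This gives a). Furthermore, $\bar\mu_i(s)=d_i(\theta(s))$ for a nondecreasing function $\theta$ common to all the rows. Since $t_b\ge Gt_{b-1}$,
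$$(b-1)/G\le\theta(t_b)\le b/G,\qquad 0\le b\le G.$$

Suppose that (5) and (6) hold. Consider an iteration $t\in[t_b,t_{b+1}]$, where $0\le b\le G$ and $t_{G+1}=\infty$. Every selection count $s$ then lies in $[t_{b-1},t_{b+1}]$, so that
$$|\theta(s)-b/G|\le2/G\le\gamma/4.$$
Each current estimate therefore differs from $d_i(b/G)$ by less than $\gamma/2$. By (4) and Lemma 1a), the report is $\pi$. Thus, with $Q$-probability at least $1-\eta/2$, every report after $t_0$ equals $\pi$. The same holds under $P_d$, where $\bar\mu_i(s)=d_i$.

Define the *ideal transcript* by keeping the seed and the reports delivered up to iteration $t_0$, and then supplying $\pi$ repeatedly until the controller stops. It involves only entries with $s\le t_0$, so it has the same law under $P_d$ and $Q$. Under either law, every epoch ends almost surely, and so the true transcript equals the ideal one with probability at least $1-\eta/2$. This proves b). ■

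### C. Exposure Property

Let $c=2$ in the Reward-Inaction mode, and $c=1$ in the Reward-Penalty mode. The *exposure* of action $\ell$ is
$$A_\ell=c\sum_{t\le\tau}p_\ell(t)\,\mathbf 1\{\text{iteration } t\text{ ends an epoch}\}.$$
Unlike $N_\ell$, it is a function of the transcript. When all the means lie within $\rho$ of $1/2$, the conditional probability that an iteration ends an epoch lies in $[(1-2\rho)/c,(1+2\rho)/c]$.

**Theorem 2:** For every report $\pi$ and every action $\ell$ other than its champion, there is a $\rho$-Environment $D=D(\pi,\ell)$, with report $\pi^\ell$, that has the following property. Suppose that a moderate scheme, a $\rho$-Environment $d$ with report $\pi$, and numbers $w_n\to\infty$ satisfy $\liminf_nP_d(B_n)>0$, where
$$B_n=\{\text{the scheme stops, does not name }\ell,\text{ and } A_\ell\le w_n\}.$$
Then, for all large $n$,
$$H(D)\ln\frac1{e_n(D)}\le(2+O(\rho))\,|S_\ell|\,w_n.\tag{7}$$

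*Proof:* Put $\varepsilon=(\rho^3/R)^{1/2}$, and fix a ranking with report $\pi$. Define $d'$ by setting $d'_\ell=1/2$, giving the members of $S_\ell$ distinct values in $(1/2,1/2+\rho\varepsilon)$, and giving the remaining actions distinct values in $(1/2-\rho,1/2-\rho/2)$. Within each group, follow the fixed ranking. By transitivity, $d'$ respects $\succ$, so its report is $\pi$.

Obtain $D$ from $d'$ by raising the entry of $\ell$ to $1/2+\varepsilon$. Then $\ell$ is optimal in $D$, the report of $D$ is $\pi^\ell$, and
$$H(D)\le\frac{|S_\ell|}{(1-\rho)^2\varepsilon^2}+\frac{4R}{\rho^2}\le(1+O(\rho))\frac{|S_\ell|}{\varepsilon^2}.\tag{8}$$

Choose $\eta>0$ with $P_d(B_n)\ge5\eta$ for all large $n$, and let $Q$ be given by Theorem 1. Since $B_n$ depends only on the transcript, $Q(B_n)\ge4\eta$ for all large $n$.

We apply (1) twice under $Q$, taking $x_t=0$ after stopping. First, let $\sigma=\rho$, and let $x_t$ indicate the selection of $\ell$. Second, let $\sigma=-\rho$ and $x_t=p_\ell(t)\mathbf 1\{t\text{ ends an epoch}\}$. With probability at least $1-2\eta$, we obtain
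$$N_\ell\le(1+O(\rho))\sum_{t\le\tau}p_\ell(t)+O(1)\le(1+O(\rho))A_\ell+O(1).\tag{9}$$

Let $\Lambda$ be the log-likelihood ratio of $Q$ to $P_D$ for the responses observed before stopping. Apart from a fixed finite set of bounded terms, only row $\ell$ contributes. Under $Q$, the remaining terms of this row are independent and identically distributed, with mean
$$\kappa=-\tfrac12\ln(1-4\varepsilon^2)\le(2+O(\rho))\varepsilon^2.$$
By the strong law, the supremum over $s$ of their $s$th partial sum minus $(1+\rho)\kappa s$ is almost surely finite. Its law does not depend on $n$. Hence, with probability at least $1-\eta$,
$$\Lambda\le(1+\rho)\kappa N_\ell+O(1).\tag{10}$$

Let $F$ be the event that $B_n$, (9), and (10) all hold. Then $Q(F)\ge\eta$, and the decision on $F$ is wrong for $D$. Changing the measure at the stopping time gives
$$e_n(D)\ge E_Q[e^{-\Lambda}\mathbf 1_F]\ge\eta\exp\big(-(2+O(\rho))\varepsilon^2w_n-O(1)\big).$$
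Together with (8) and $w_n\to\infty$, this proves (7). ■

### D. The Lower Bound

**Theorem 3:** On every tree, every moderate scheme of width $m$ has price
$$C\ge\max\left\{\frac{R}{m(k+6)}-\frac12,\ \ \frac12\ln R\right\}.$$

*Proof:* Assume that $C<C'<\infty$. For each $d$ and all large $n$, $E_d[\tau]$ is finite and at most $C'H(d)\ln(1/e_n(d))$. Moderation gives $E_d[N_\ell]\to\infty$ for every $\ell$, and so $e_n(d)\to0$.

Let $d$ be a $\rho$-Environment with report $\pi$, and let $\ell$ be any action other than the champion. We have $E_d[A_\ell]\le(1+2\rho)E_d[N_\ell]$. By Markov's inequality, the choice
$$w_n=(1+\rho)(1+2\rho)E_d[N_\ell]$$
gives $\liminf_nP_d(B_n)\ge\rho/(1+\rho)$. Theorem 2 now yields, for all large $n$,
$$E_{D(\pi,\ell)}[\tau]\le\Gamma\,|S_\ell|\,E_d[N_\ell],\qquad\Gamma=(2+O(\rho))C'.\tag{11}$$

Let $\mathcal D$ be a finite set of $\rho$-Environments that realizes every report and contains every $D(\pi,\ell)$. Fix $n$ so large that (11) holds throughout $\mathcal D$, with all the mean durations positive and finite. Let $u(\pi)$ be the least value of $E_d[\tau]$ among the members of $\mathcal D$ with report $\pi$. Applying (11) to a minimizer, and summing over $\ell$, we get
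$$\Gamma\,u(\pi)\ge\sum_{\ell:\,r_\ell>1}\frac{u(\pi^\ell)}{|S_\ell|}\qquad\text{for every }\pi.\tag{12}$$

First, take a report that minimizes $u$. In any ranking with this report, the action in position $j+1$ has $|S_\ell|\le j$. Therefore, $\Gamma\ge\sum_{j=1}^{R-1}1/j\ge\ln R$.

Second, the champion has $\pi^\ell=\pi$ and $r_\ell=1$, so (12) implies
$$\Gamma+1\ge\sum_{\ell=1}^R\frac{u(\pi^\ell)}{u(\pi)\,r_\ell}.$$
Let the ranking and $\ell$ be independent and uniformly random. Moving $\ell$ to the top leaves the ranking uniformly distributed, so $E\ln u(\pi^\ell)=E\ln u(\pi)$. Jensen's inequality and Lemma 2a) give
$$\Gamma+1\ge R\,e^{-E\ln r_\ell}\ge\frac R{E[r_\ell]}\ge\frac{2R}{m(k+6)}.$$
Letting $\rho\to0$ and $C'\downarrow C$ completes the proof. ■

### E. Optimality of the SPA

**Theorem 4:** For every tree, every width, and every Environment with a unique optimal action, the SPA has $e_n(d)=O(e^{-n/H(d)})$. Consequently, its price is at most
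$$\frac{(1+\xi)^2}{1-\xi}\cdot\frac R{2J}+32Z.\tag{13}$$

*Proof:* Put $H=H(d)$ and $L=n/H$. An estimate differs from the sample mean by at most $1/s$. For fixed $a>0$, summing Hoeffding's inequality therefore gives
$$P_d\{\hat d_i(s)\ge d_i+a\text{ for some } s\ge s'\}=O(e^{-2a^2s'}),\tag{14}$$
and likewise for downward deviations.

*The optimal action stays on the shortlist.* Define $a>0$ by
$$a^2=\frac{(1-\xi)J}{(1+\xi)^2H},$$
so that $2a^2s_0\ge L$. Except with probability $O(e^{-L})$, we have $\hat d_*(s)>d_*-a$ for all $s\ge s_0$.

Call $i$ *inflated* if $\hat d_i(s)\ge d_i+\xi a$ for some $s\ge s_0$. These events concern different rows, so they are independent, and each has probability $O(e^{-\xi^2L})$. Except with probability $O(e^{-L})$, fewer than $\xi^{-2}=\xi J$ actions are inflated.

On these events, any uninflated action that outranks $*$ during Step 2 has $g_i<(1+\xi)a$. There are at most $(1+\xi)^2a^2H=(1-\xi)J$ suboptimal actions with such a gap. Thus, fewer than $J$ actions outrank $*$, and $r_*\le J$ throughout Step 2.

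*The optimal action is usually the champion.* For $i\ne*$, put $M_i=\lceil2L/g_i^2\rceil$, and let $N_i$ denote the current count. Apply (14) to rows $i$ and $*$ with deviation $g_i/2$. Except with probability $O(e^{-L})$, each $i$ can outrank $*$ only while $\min(N_i,N_*)<M_i$.

Consider the nonincreasing potential
$$\Phi=\sum_{i\ne*}\big[(M_i-N_i)^++(M_i-N_*)^+\big]\le4n+2R.$$
Call an iteration of Step 2 *productive* if, at its start, $2\le r_*\le J$ and every $i\in S_*$ has $\min(N_i,N_*)<M_i$. By Lemma 1b), such an iteration selects each member of $S_*\cup\{*\}$ with probability at least $1/(Zr_*)$. The conditional mean decrease of $\Phi$ is then at least
$$\frac{r_*-1}{Zr_*}\ge\frac1{2Z}.$$

No single decrease exceeds $R-1\le H$. Apply (1) with $\sigma=-1$ and $\eta=e^{-L}$, taking $x_t$ to be the decrease divided by $H$. Except with probability $e^{-L}$, the number of productive iterations is at most
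$$\frac{2Z(5n+2R)}{1-e^{-1}}<16Zn$$
for large $n$.

Outside the exceptional events, every iteration of Step 2 whose champion is not $*$ is productive. Hence, $*$ is recorded in more than half of these iterations, and is named. Finally, the duration is $Rs_0+\lceil32Zn\rceil$, which gives (13). ■

**Theorem 5:** Let $R=2^K$. Uniformly over $1\le m\le R$,
$$C^*(R,m)=\Theta\!\left(\frac R{m\log(2R/m)}+\log R\right).$$
Moreover, as $K\to\infty$, uniformly over $m\le R/K^2$,
$$C^*(R,m)=(1+o(1))\frac R{m\log_2(R/m)}.$$
Both upper bounds are attained by the SPA on the balanced binary tree.

*Proof:* The lower bounds follow from Theorem 3. For the upper bounds, first suppose that $k$ exceeds a sufficiently large absolute constant. Choose
$$\zeta=k^{-1/3},\qquad q=\lfloor(1-\zeta)k\rfloor,\qquad J=\lfloor(1-\zeta)mq/2\rfloor.$$
The first term of (13) is then $(1+O(k^{-1/3}))R/(mk)$.

To bound $Z$, fix a report. The members of the root's list contribute at most $1+\ln m$. Every other shortlisted action contributes less than $1/m$, so it suffices to count them.

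At most $m2^q$ actions are on the list of their ancestor at depth $q$. Any other action $\ell$ is also absent from the lists of all its higher ancestors, and so every member of those lists belongs to $S_\ell$. With $Y_i$ as in Lemma 2, it follows that $r_\ell>\sum_{i<q}Y_i$.

For a uniformly random leaf, $Y_i\in[0,m]$ has conditional mean $m/2$ given the path down to $v_i$. The Azuma–Hoeffding inequality gives
$$P\Big\{\sum_{i<q}Y_i\le J\Big\}\le e^{-\zeta^2q/2}.$$
Since $q\ge k/2$, we conclude that
$$Z\le1+\ln m+\frac Rm\Big(2^{-k^{2/3}}+e^{-k^{1/3}/4}\Big).$$
By (13), the price is at most
$$\big(1+O(k^{-1/3})\big)\frac R{mk}+32(1+\ln m).\tag{15}$$
If $m\le R/K^2$, then $k\ge2\log_2K$, and $R/(mk)=2^k/k$ grows faster than $K$. The second term of (15) is then negligible.

For bounded $k$, take $J=R$. Then $Z\le1+\ln m+R/m$, and (13) is $O(\log R)$. ■

## V. Consequences and Numerical Values

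### A. The Price of the HDPA

Step 4 of [5, Algorithm 1] can be read in two ways. On a Reward, it updates either the nodes on the path to the champion, or all the nodes. We treat both readings. The machine may stop when one node passes $T$, or when all the nodes of a path do. It names the leaf reached by following the larger probabilities.

**Corollary 1:** For $R=2^K$ and $1/2<T<1$, the price of the HDPA is at least $R/(3-2T)$ under the first reading, and at least $(T-1/2)R$ under either reading.

*Proof:* Put $\chi=T-1/2$. Stopping requires at least $\chi n$ Rewards, so every $\rho$-Environment $D$ has $E_D[\tau]\ge\chi n/(1/2+\rho)$.

Fix a $\rho$-Environment $d$ with report $\pi$. By the last assertion of Theorem 1, with probability at least $1/2$, all the reports after a bounded time equal $\pi$. On this event, the machine names the champion after $\chi n+O(1)$ updates.

Under the first reading, let $\ell$ be the winner of the half that loses at the root. Then $|S_\ell|=1$, and the probabilities inside this half remain $1/2+O(1/n)$. Hence,
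$$A_\ell=(1+o(1))\frac{4n}R\int_0^\chi\big(\tfrac12-y\big)\,dy=(1+o(1))\frac{2n\chi(1-\chi)}R.$$
Applying Theorem 2 and letting $\rho\to0$ gives $C\ge R/(2-2\chi)=R/(3-2T)\ge\chi R$.

Under the second reading, let $\ell$ lose at every level. Then $|S_\ell|=K$ and
$$A_\ell\le(1+o(1))\,2n\int_0^{1/2}\big(\tfrac12-y\big)^Kdy=(1+o(1))\frac n{R(K+1)}.$$
Theorem 2 now gives $C\ge\chi R$. ■

For fixed $T$, the price of the HDPA thus exceeds that of the SPA by a factor of $\Omega(\log R)$, although both use the same tree and the same comparisons.

### B. Ordering the Actions

In view of [6], it is natural to ask whether a good initial placement of the actions removes the obstacle.

**Corollary 2:** Suppose that the leaves of the balanced binary tree are arranged after a preliminary phase, which may be randomized and may read all its responses. Assume that the length and rules of this phase are fixed independently of $n$, and that each of its outcomes is followed by a moderate scheme of width $m$. Then the price is at least $R/(m(k+6))-1/2$.

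*Proof:* Assume that the price is below $C'<\infty$. There are finitely many outcomes $\omega$, each consisting of the preliminary selections, their responses, and the arrangement. Each possible outcome has positive probability, independent of $n$, in every $\rho$-Environment.

Theorems 1 and 2 apply conditionally on $\omega$, because retaining the preliminary responses changes an estimate by only $O(1/s)$. Also, $e_n(d)\ge P_d(\omega)\,e_n(d\mid\omega)$ for every $d$. The proof of (11) therefore gives
$$E_{D(\pi,\ell)}[\tau]\le\Gamma|S_\ell|\,E_d[N_\ell\mid\omega],$$
where $\pi$, $S_\ell$, and $D$ refer to the arrangement in $\omega$.

Let $\mathcal D$ consist of the Environments $D(\pi,\ell)$ of all the arrangements, and fix a large $n$. Choose $d\in\mathcal D$ that minimizes $E_d[\tau]$, and then choose $\omega$ with $E_d[\tau\mid\omega]\le E_d[\tau]$. Summing over $\ell$ yields $\Gamma+1\ge\sum_\ell1/r_\ell$. Jensen's inequality and Lemma 2b) complete the proof, as in Theorem 3. ■

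### C. Comparison With Other Learners

Table I evaluates the bounds. It does not report simulations. The column for $m=R$ uses (13) with $J=R$ and $Z\le1+\ln R$.

**TABLE I.** Bounds on the Price

| $R$ | HDPA (first reading, $T=0.992$) | Any moderate scheme, $m=1$ | SPA, $m=R$ | Track-and-Stop, $d\in(0,1)^R$ |
|---|---|---|---|---|
| $2^9$ | ≥ 503 | ≥ 33 | ≤ 233 | ≤ 2 |
| $2^{14}$ | ≥ 16,125 | ≥ 818 | ≤ 344 | ≤ 2 |
| $2^{20}$ | ≥ 1,032,062 | ≥ 40,329 | ≤ 477 | ≤ 2 |

These are worst-case figures in the limit of vanishing error. The lower-order terms in (15) decay slowly, and we do not claim that the width-one SPA beats the HDPA on the benchmarks of [5].

## VI. Conclusion

We have determined the worst-case, high-accuracy speed limit of moderate LA that consult their estimates through the comparisons of a fixed tree. For $R=2^K$ and one winner per node, the optimal price is $(1+o(1))R/K$. The HDPA misses this limit by a factor of $\Omega(K)$, the SPA attains it, and no tree shape improves on the balanced binary one to first order. Revealing $m$ candidates per node gains a further factor of about $m$ when $m=R^{o(1)}$. To approach the speed of unrestricted learners, a moderate machine must therefore use more information than these comparisons provide, such as the margins by which they are won.
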